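# When Is One Round of Communication Enough for Non-Convex Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce committee clipping (CC), a distributed estimator for linear models with any bounded quasi-convex loss. The data are i.i.d. from an arbitrary distribution, and the best linear model has unknown risk L\*. Each machine holds n points in dimension d and may send k words, where a word holds one data point and k is at least of order d. Up to logarithmic factors, two rounds of CC achieve the excess risk that ERM would guarantee if every machine sent min(n, k/L\*) points. One round adds a term of order at most d/n, and this term is dominated whenever L\* ≥ √(d/n). For the sigmoid, ramp and 0-1 losses we prove that both bounds are minimax optimal up to logarithmic factors, when words have polylogarithmic length and d is at least polylogarithmic in the sample size. In that setting no number of rounds improves on two. CC outputs a clipped linear predictor, and we do not claim that it is computationally efficient.

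**Keywords:** distributed machine learning · linear models · communication complexity

## 1 Introduction

A dataset spread over m machines can be learned interactively, with many exchanges of messages, or non-interactively, with one message from each machine to a master. The second option is much easier to deploy. We would like to know how much accuracy it gives up.

Izbicki and Shelton [12] asked this question for non-convex linear models. Their optimal weighted average (OWA) lets the master combine the local models by a second optimization over a small dataset, with the goal of matching the centralized rate. Their analysis requires each local model to fall within O(√(dt/mn)) of the optimum with probability about t/m. For a Gaussian estimator in fixed dimension, that probability has order (t/m)^{d/2}. So the requirement fails for large m once d ≥ 3, and the question remains open.

We answer it in the distribution-free setting, for messages large enough to hold order d data points. The answer is governed by the optimal risk L\*. Up to logarithmic factors, we show the following.

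1. Two rounds attain the centralized rate with d + nL\* words per machine, for every m. This is the size of a model plus the number of mistakes the best model makes locally.
2. If L\* ≥ √(d/n), one round has the same guarantee as two, for every m and every budget.
3. For smaller L\*, one round pays an extra term, which we determine. With the budget in item 1, it is dominated once the master holds min(mn, md/L\*) points.
4. These rates are optimal for standard classification losses, in the setting of Theorem 5.

Items 1–3 hold for all bounded quasi-convex losses and do not require knowledge of L\*.

Like OWA, our estimator solves a second optimization restricted by the local models. There are two differences. The local models are trained to disagree with one another, and they restrict the range of the prediction at each point instead of spanning a subspace of parameters.

Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the results, and Section 5 compares them with earlier work. Proofs are in the appendices.

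## 2 Problem Setting

Data points (x, y) lie in a known set Z ⊂ ℝ^d × Y with at most 2^b elements. A *word* is b bits. The loss ℓ(y, t) lies in [0, 1] and is *quasi-convex* in t, meaning that its sublevel sets are intervals. Examples are the sigmoid, ramp, 0-1, Tukey and truncated squared losses.

For a distribution D on Z and a predictor f, let L(f) = E ℓ(y, f(x)). Write L(w) for the predictor xᵀw, and let L\* = inf_w L(w). The *excess risk* of an estimator f̂ is E L(f̂) − L\*. The predictor f̂ need not be linear.

Each of m machines has n i.i.d. points, and the master has n₀ more. Let N = n₀ + mn and λ = ⌈log₂ N⌉. Each machine sends at most k words in total, with arbitrary content. In a one-round protocol it sends a single message and receives none. We assume throughout that

$$b\ge\lambda,\qquad C_0(d+\lambda)\le k\le n\le n_0,\tag{1}$$

where C₀ is a large absolute constant. The letters c and C denote positive absolute constants, and A ≲ B means A ≤ Cλ^C B.

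Define

$$\varepsilon(\nu,M)=\sqrt{\nu d/M}+d/M .$$

Up to logarithms, this is the worst-case excess risk of the empirical risk minimizer (ERM) on M points when L\* ≤ ν. So ε(ν, N) is the centralized rate. We use two effective sample sizes,

$$N_1=n_0+mk,\qquad N_2=n_0+m\min(n,k/\nu),$$

and two rates,

$$R_2(\nu)=\varepsilon(\nu,N_2),\qquad R_1(\nu)=R_2(\nu)+\varepsilon\big(\min(\nu,d/n),\,N_1\big).\tag{2}$$

Both rates are nondecreasing in ν. The baseline of forwarding k points per machine and running ERM gives ε(ν, N₁).

## 3 The CC Estimator

### 3.1 Warmup: Forwarding Mistakes

We first make the loss binary. Attach to each point an independent threshold α, uniform on {1/N, 2/N, …, 1}. Call a prediction t a *mistake* on z = (x, y, α) if ℓ(y, t) ≥ α. The probability of a mistake lies in [L − 1/N, L]. So for the upper bounds we may let L denote this probability and D the law of z.

The correct predictions on z form an interval. Let σ_z(t) be −1, 0 or +1 according to whether t is below, inside or above this interval. If the interval is empty, let σ_z ≡ −1. The function σ_z is nondecreasing. We write σ_z(w) = σ_z(xᵀw).

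The value σ_z(w) is determined by the position of w relative to two hyperplanes. An arrangement of M hyperplanes in ℝ^d has at most (2M+1)^d faces. Hence there are at most (4N2^b+1)^d different functions z ↦ σ_z(w). We fix one parameter vector for each and call these vectors *models*. A model fits in O(d) words. Let w\* be the best model and let ν = L(w\*).

A *sample of rate M on a set E* is a Poisson process with intensity M·D restricted to E. If E is not mentioned, it is the whole space. Except with probability N⁻³, a machine can extract five independent samples of rate n/20 from its data. The master can do the same at rate n₀/20.

A natural idea is to forward only the mistakes of a local model, since they are rare. The master then sees what another predictor would gain, but it cannot see what that predictor would lose on the other points. We repair this by forwarding the mistakes of a diverse committee. If a prediction within the committee's range is wrong, then by monotonicity some committee member is wrong too. The master therefore sees both the gains and the losses of any predictor that stays within that range.

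### 3.2 Choosing the Committees

Let d̄ = dλ and ε̄(p, M) = √(pd̄/M) + d̄/M. Suppose a set has probability p, and let p̂ be its count in a sample of rate M, divided by M. Define confidence bounds

$$p^{\pm}=\hat p\pm C\bar\varepsilon(\hat p,M).$$

Machine i applies these bounds to the risks L(w) on a first sample of rate n/20. It computes

$$h_i=\arg\min_w L^+(w),\qquad \eta_i=L^+(h_i),\qquad \mathcal C_i=\{w:L^-(w)\le\eta_i\}.$$

It also sets ρ_i to the largest power of two not exceeding min(1, ck/(nη_i)). We call this the *first stage*.

The set 𝒞_i contains the plausible models. The next procedure builds a diverse distribution over such a set.

> **Algorithm 1: Explore(𝒞, S, S′)**
>
> *Preconditions:* S and S′ are independent samples of rate M on a set E.
>
> 1. Form 𝒞′ by keeping one model of 𝒞 for each pattern (σ_z(w))_{z∈S}.
> 2. Give the points of S′ independent uniform arrival times in [0, 1].
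> 3. For each θ ∈ {2⁻², …, 2^{−λ}}, run the following process. Start with weight 1 on each model in 𝒞′. When z arrives, check whether for some s ∈ {±1} the models with σ_z(w) ≠ s carry at most a θ fraction of the weight. If so, double their weights.
> 4. Let q_t^θ be the normalized weights at time t. Return the average Q of q_t^θ over t and θ.

At most one s can qualify in step 3, because the two fractions sum to at least 1.

Let κ = ⌊ck/d⌋, which is at least 1 by (1).

> **Algorithm 2: CC with one round**
>
> Each machine i independently:
>
> 1. runs the first stage;
> 2. computes Q_i = Explore(𝒞_i, S, S′) on fresh samples of rate n/20;
> 3. draws κ independent models from Q_i, and forms the *committee* P_i, which puts mass 1/2 on h_i and mass 1/(2κ) on each draw;
> 4. takes a fresh sample of rate n/20 and forwards each point z with probability ρ_i P_i(σ_z(w) ≠ 0);
> 5. sends P_i, ρ_i and a fresh sample of rate k/20.
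>
> The master merges as in Section 3.3.

A machine aborts if it runs out of data or would exceed its budget.

### 3.3 The Merge Procedure

Let P be the average of the committees P_i. Let ρ = min_i ρ_i and N′ = ρmn/20. The master thins the points from step 4 so that every machine has effectively used ρ. Given the committees, the result is a Poisson process with intensity N′·P(σ_z(w) ≠ 0)·D(z). The points from step 5 and the master's own data form an independent sample S₀ of rate N₁/20.

Put τ_j = 2^{1−j}/(128λ) for 1 ≤ j ≤ λ, and τ_{λ+1} = 0. Define the nested intervals

$$I_j(x)=\{t:\ P(x^{\mathsf T}w\le t)\ge\tau_j\ \text{ and }\ P(x^{\mathsf T}w\ge t)\ge\tau_j\}.$$

The last of them is ℝ. Let f_{w,j}(x) be the point of I_j(x) nearest to xᵀw. Let F_j(w) be the set of mistakes of f_{w,j}, with F₀(w) = ∅. Then

$$L(f_{w,J})=\sum_{j\le J}\big(c_j(w)-g_j(w)\big),$$

where the cost and the gain at level j are

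$$c_j(w)=D\big(F_j(w)\setminus F_{j-1}(w)\big),\qquad g_j(w)=D\big(F_{j-1}(w)\setminus F_j(w)\big).$$

Since σ_z is monotone, both sets lie in E_j = {z : P(σ_z(w) ≠ 0) ≥ τ_j}. By thinning again and adding S₀, the master obtains a sample on E_j of rate

$$M_j=\tau_jN'+N_1/20 .$$

It computes c_j^+(w) and g_j^−(w) from this sample, and scores two kinds of candidates:

- each clipped predictor f_{w,J} gets the score Σ_{j≤J}(c_j^+(w) − g_j^−(w));
- each model w gets the score L⁺(w), computed from S₀.

The CC estimator f̂ is a candidate with the smallest score.

### 3.4 Adding a Second Round

With two rounds, the master can run Explore on data from all the machines.

In round one, machine i runs the first stage and sends h_i and ρ_i. It also performs step 4 with the committee consisting of h_i alone. By thinning and splitting, the master gets two independent samples S and S′ of rate N′/4 on

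$$E=\{z:\text{at least half of the }h_i\text{ make a mistake on }z\}.$$

The master runs the first stage on its own data to get 𝒞₀, and computes Q₀ = Explore(𝒞₀, S, S′). It sends κ independent draws from Q₀ to each machine, using at most k words per machine.

In round two, each machine forms P_i from h_i and these draws, and performs steps 4 and 5 on fresh data. The merge is unchanged.

## 4 Analysis

### 4.1 The Main Idea: The Committee Rarely Misses w\*

Clipping w\* can hurt only when nearly the whole committee errs on one side and w\* does not. For a distribution Q over models, define

$$\operatorname{Miss}(Q,\tau)=\big\{z:\ \sigma_z(w^*)\ne s\ \text{ and }\ Q(\sigma_z(w)\ne s)\le\tau\ \text{ for some }s\in\{\pm1\}\big\}.$$

**Lemma 1.** *Let w\* ∈ 𝒞, M ≤ N and τ ≤ 1/(8λ). The output Q of Algorithm 1 satisfies*

$$\mathbb E\,D\big(E\cap \operatorname{Miss}(Q,\tau)\big)\le C(\lambda\tau\nu+\bar d/M).$$

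The additive term is of order d/M, although learning from the same sample costs √(νd/M). This is why one machine can choose useful points to forward at a precision to which it cannot itself learn.

In the next lemma, we condition on first stages whose confidence bounds are accurate in the sense of (4) in Appendix A.

**Lemma 2.** *Let m > 128λ² and τ ≤ τ₁. With one round,*

$$\mathbb E\,D(\operatorname{Miss}(P,\tau))\lesssim \tau\nu+d/N'+d/n .$$

*With two rounds, the same bound holds without the term d/n.*

### 4.2 Bounding the Generalization Error

Let G_j = D(Miss(P, τ_j)) for j ≤ λ, and let G_{λ+1} = 0.

**Lemma 3.** *Suppose the confidence bounds used in the merge satisfy (4). Then for every 1 ≤ J ≤ λ+1,*

$$L(\hat f)-\nu\le G_J+C\bar\varepsilon(\nu+G_1,M_1)+C\sum_{j=2}^{J}\bar\varepsilon(G_{j-1},M_j).\tag{3}$$

Level j is sampled at a rate proportional to τ_j, and the leading term of its possible gain is also proportional to τ_j. These two factors cancel in (3), which gives our main result.

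**Theorem 4.** *Assume (1). For every quasi-convex loss with values in [0, 1] and every distribution on Z,*

$$\mathbb EL(\hat f)-L^*\lesssim R_1(L^*)\ \text{ with one round},\qquad \mathbb EL(\hat f)-L^*\lesssim R_2(L^*)\ \text{ with two rounds}.$$

*Neither protocol needs to know L\*.*

### 4.3 Matching Lower Bounds

Call ℓ a *classification loss* if y ∈ {±1} and ℓ(y, t) = φ(yt), where φ is nonincreasing, φ(t) + φ(−t) = 1 and φ(+∞) = 0. This includes the sigmoid loss, the symmetric ramp loss, and the 0-1 loss with ties counted as 1/2.

**Theorem 5.** *Assume (1), d ≥ Cλ⁴ and b = 2000λ³. There is a set Z with at most 2^b elements such that the following hold for every classification loss and every ν ∈ [0, 1/2].*

*(a) Every protocol, with any number of rounds, has excess risk ≳ R₂(ν) on some distribution with L\* ≤ ν. This holds even if all messages are public and the master's messages are free.*

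*(b) Every one-round protocol has excess risk ≳ R₁(ν) on some distribution with L\* ≤ ν.*

### 4.4 When Interaction Helps

**Corollary 6.** *Under (1), the rates in (2) satisfy the following.*

*(a) If ν ≥ √(d/n), then R₁ ≤ 3R₂.*

*(b) If k/n ≤ ν ≤ √(d/n) and n₀ ≤ mk, then R₁/R₂ = Θ(√(d/n)/ν).*

*(c) If k ≥ νn, then R₂ is the centralized rate. If also n₀ ≤ mn, then R₁ = O(R₂) if and only if n₀ + mk = Ω(min(mn, md/ν)).*

Parts (a) and (b) identify √(d/n) as the level of optimal risk below which interaction starts to help. Part (c) gives the amount of data that a data-dependent merge needs in the worst case.

## 5 Other Distributed Estimators

Averaging matches the centralized rate for smooth, locally strongly convex problems with few machines [19]. OWA [12] and the recent estimator of Tepavčević et al. [18] add data at the master. Salehkaleybar et al. [15] study the limits of one-round parameter estimation for general convex risks. These results rely on regularity near an identifiable optimum. Theorem 4 needs none, but it uses longer messages on dense data, where d points take about d² numbers.

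The closest work is on distributed PAC learning. Balcan et al. [1] and Daumé et al. [6] use boosting to learn realizable problems in logarithmically many rounds. In the agnostic case, [1] obtains error O(L\*) + ε. Chen et al. [4] obtain cL\* + ε for c > 4, as noted by Kane et al. [14], who ask for the correct trade-off between c and communication. Filmus et al. [9] match the empirical error of ERM, using order d points per machine for each mistake of ERM on the pooled data.

Those papers allow arbitrary partitions, and we do not. For i.i.d. data, Theorem 4 gives stronger guarantees. For every δ ∈ (0, 1), two rounds and Õ(md + d/δ²) words in total give risk at most (1+δ)L\* + Õ(d/(δmn)). The centralized rate costs O(d + λ + nL\*) words per machine, against about d·mnL\* for [9].

Earlier lower bounds on interaction treat adversarial partitions [14] or a few bits per sample [5]. Theorem 5 allows each machine to compress its whole i.i.d. sample.

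Several ingredients are borrowed. Selecting points with a committee goes back to Seung et al. [16], and selecting the mistakes of a pilot model is local case-control sampling [10]. The doubling argument in Lemma 1 is in the style of Littlestone's Winnow. The quantity d/δ² also appears as a label complexity in agnostic active learning [11]. Theorem 5(a) uses the hardness of parities under communication limits [17], together with the hybrid method of [13, 3].

## 6 Conclusion

For bounded quasi-convex losses and i.i.d. data, a small optimal risk makes communication more valuable by a factor of 1/L\*, until the centralized rate is reached. Two rounds always realize this gain, and one round does so when L\* ≥ √(d/n). In the setting of Theorem 5, both rates are optimal up to logarithms. We leave open efficient implementations, budgets below d words, and tight bit counts for dense features.

## Appendix A: Proofs of the Upper Bounds

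### Confidence bounds and message length

Every family of sets we use is indexed by w, and membership of a point is decided by at most four halfspace conditions on w. This includes the sets in Section 3.3, because clipping is monotone. Each family therefore has at most (8M+1)^d traces on M points.

For such a family and M ≤ 2N i.i.d. points, the relative VC inequalities [2, Theorem 5.1] give |p̂ − p| ≤ Cε̄(min(p, p̂), M) for all sets at once, except with probability N⁻⁴. A Poisson sample size differs from its mean M by at most C(√(Mλ) + λ), with the same exception. Conditioning on this size shows that, except with probability N⁻³, all sets in the family satisfy

$$p^-\le p\le p^+,\qquad |p^\pm-p|\le C\bar\varepsilon(p,M).\tag{4}$$

For M ≤ Cd̄, this follows from the bound on the sample size alone.

Let η = ν + d̄/n. If (4) holds in the first stages, then:

- w\* ∈ 𝒞_i;
- max(ν, cη) ≤ η_i ≤ Cη;
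- every model in 𝒞_i, including h_i, has risk at most Cη.

With a small enough constant in ρ_i, each forwarded batch has a Poisson size with mean at most k/20. A machine sends at most three batches, so by (1) it forwards at most k/4 points, except with probability N⁻³. A point with its threshold takes two words. The models and headers fit in the other k/2 words if the constant in κ is small.

Since k ≥ d, we also get

$$\frac c\lambda\,m\min(n,k/\nu)\le N'\le m\min(n,k/\nu).\tag{5}$$

All failure events together have probability O(1/N), which is absorbed by d/N₂. So we may analyze the protocol without aborts, conditioned on accurate first stages. This conditioning fixes N′.

### Proof of Lemma 1

Let w° ∈ 𝒞′ have the same pattern as w\* on S. By (4), the set of z ∈ E with σ_z(w°) ≠ σ_z(w\*) has probability at most Cd̄/M. The failure probability of (4) is absorbed in the final bound. Also E ln|𝒞′| ≤ d·E ln(4|S|+1) ≤ Cd̄.

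Fix θ. Let K be the number of updates that double w°, and let F be the number of mistakes of w° on S′. An update that does not double w° has σ_z(w°) = s, so it is one of these mistakes. Each update multiplies the total weight by at most 1 + θ. Hence

$$2^K\le|\mathcal C'|(1+\theta)^{K+F}.$$

Since θ ≤ 1/4, this gives K ≤ 3(ln|𝒞′| + θF). Therefore E K ≤ C(d̄ + θMν).

A point z arriving at time t doubles w° exactly when z ∈ Miss(q_{t−}^θ, θ), with w° in place of w\* in the definition. Arrivals have intensity M·D on E, independently of the past. So E K/M is the expected time average of the probability of this set within E. Changing w° back to w\* gives

$$\mathbb E\int_0^1D\big(E\cap\operatorname{Miss}(q_t^\theta,\theta)\big)\,dt\le C(\theta\nu+\bar d/M).\tag{6}$$

Take the smallest available θ ≥ 2λτ. Then θ ≤ 4λτ + 1/N. If z ∈ Miss(Q, τ) with side s, the time average of q_t^θ(σ_z(w) ≠ s) is at most λτ. By Markov's inequality, z ∈ Miss(q_t^θ, θ) for at least half of the times t. The lemma now follows from (6). ∎

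### Proof of Lemma 2

With one round, let E be the whole space and M = n/20. With two rounds, let Q_i = Q₀ and M = N′/4. In both cases Miss(P, τ) ⊂ E. For two rounds this holds because the h_i carry half the mass of P and τ < 1/4.

Let τ′ = max(τ, λ/(mκ)). Since m > 128λ², we have τ′ ≤ τ₁. Fix z ∈ E and a side s ≠ σ_z(w\*), and put q_i = Q_i(σ_z(w) ≠ s). There are two cases.

*The average of the q_i exceeds 8τ′.* The event P(σ_z(w) ≠ s) ≤ τ′ requires that at most 2τ′mκ of the mκ independent draws have σ_z(w) ≠ s. By the Chernoff bound, its probability is at most exp(−2τ′mκ) ≤ N⁻².

*The average is at most 8τ′.* Then z ∈ Miss(Q_i, 16τ′) for at least half of the machines i.

Since 16τ′ ≤ 1/(8λ), Lemma 1 gives

$$\mathbb E\,D(\operatorname{Miss}(P,\tau))\le 2N^{-2}+C(\lambda\tau'\nu+\bar d/M).$$

Finally, ν/(mκ) ≤ Cνd/(mk) ≤ Cd/N′ by (5). ∎

### Proof of Lemma 3

Take w = w\* and drop it from F_j, c_j and g_j. For each x, the predictions t_j = f_{w\*,j}(x) move monotonically to t_{λ+1} = xᵀw\*. We first show that

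$$F_j\setminus F_{j'}\subset\operatorname{Miss}(P,\tau_j)\qquad\text{for }1\le j<j'.\tag{7}$$

Suppose σ_z(t_j) = −1 and σ_z(t_{j′}) = 0. The other side is symmetric. Then t_j < t_{j′} ≤ xᵀw\*. So σ_z(w\*) ≠ −1, and t_j is the upper endpoint of I_j(x). Every model with σ_z(w) ≠ −1 predicts above this endpoint, and such models have P-mass less than τ_j. This proves (7).

It follows that

$$c_1\le\nu+G_1,\qquad g_1=0,\qquad g_j\le G_{j-1}\ \ (j\ge2),\qquad L(f_{w^*,J})\le\nu+G_J .$$

The costs c_j may be large, but then it is better to stop early. Let j ≥ 2 and z ∈ F_j ∖ F_{j−1}. The monotone sequence of predictions has left the correct interval and cannot return, so z ∈ F_{λ+1}. Together with (7), this gives

$$\nu-L(f_{w^*,j-1})=D(F_{\lambda+1}\setminus F_{j-1})-D(F_{j-1}\setminus F_{\lambda+1})\ge c_j-G_{j-1}.$$

If some j ∈ [2, J] has c_j > G_{j−1}, take the first such j and put J′ = j − 1. Otherwise put J′ = J. In both cases L(f_{w\*,J′}) ≤ ν + G_J, and c_j, g_j ≤ G_{j−1} for 2 ≤ j ≤ J′.

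By (4), the score of f_{w\*,J′} is at most ν plus the right side of (3). Every score is an upper bound on the risk of its candidate, and f̂ has the smallest score. ∎

### Proof of Theorem 4

The candidate w\* shows that the excess risk is ≲ ε(ν, N₁). If m ≤ 128λ², or if n₀ ≥ m·min(n, k/ν), then N₂ ≲ N₁ and both claims follow. Otherwise Lemma 2 applies, and N′ ≳ N₂ by (5). We take expectations in (3), using the concavity of ε̄ in its first argument.

*One round.* If ν ≤ d/n, the bound ε(ν, N₁) suffices. Otherwise take J = λ + 1. Since τ_{j−1} ≤ 2τ_j + 1/N, Lemma 2 gives

$$\mathbb EG_{j-1}\lesssim\tau_j\nu+d/N'+d/n .$$

Use M_j ≥ τ_jN′ for the first of these terms and M_j ≥ N₁/20 for the others. The expectation of each summand in (3) is then

$$\lesssim\sqrt{\frac{\nu d}{N'}}+\sqrt{\frac d{N'}\cdot\frac d{N_1}}+\varepsilon(d/n,N_1)\lesssim \varepsilon(\nu,N')+\varepsilon(d/n,N_1).$$

The term for level 1 obeys the same bound because τ₁ ≳ 1. There are λ + 1 levels, so the total is ≲ R₁(ν).

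*Two rounds.* Now E G_j ≲ τ_jν + d/N′. Let J be the largest index with τ_J ≥ √(d/(νN′)), or J = 1 if there is none. Then τ_Jν ≤ 2√(νd/N′), so E G_J ≲ ε(ν, N′). For 2 ≤ j ≤ J, the expected summand is

$$\lesssim \sqrt{\nu d/N'}+d/(\tau_jN')\le2\sqrt{\nu d/N'} .$$

Level 1 contributes ≲ ε(ν, N′). The total is ≲ R₂(ν).

The reduction in Section 3.1 costs 1/N and gives ν ≤ L\*. Monotonicity of the rates completes the proof. ∎

### Proof of Corollary 6

Suppose ν ≥ d/n. Since N₁, N₂ ≥ n, the rate R₂ lies between √(νd/N₂) and twice that value. Likewise, R₁ − R₂ lies between d/√(nN₁) and twice that value.

Part (a) follows from N₂ ≤ N₁/ν. In part (b), N₁ = Θ(mk) and N₂ = Θ(mk/ν). In part (c), N₂ = N = Θ(mn), so the condition R₁ = O(R₂) reads N₁ = Ω(md/ν).

If ν < d/n, then R₁ = Θ(ε(ν, N₁)), and the condition in (c) reads N₁ = Ω(mn). ∎

## Appendix B: Proof of Theorem 5

Under a classification loss, a predictor f has the risk of the randomized classifier that answers +1 with probability ℓ(−1, f(x)). By scaling w, the value L\* is at most the error of any halfspace with no data on its boundary.

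We place a prior on D, so we may assume that the protocol is deterministic. The set Z is the union of the domains below. Let B = kb, and let γ = λ^{−C₁} for a sufficiently large constant C₁. The condition d ≥ Cλ⁴ lets us assume that N is large.

Write H²(P, Q) = Σ(√P − √Q)² and Δ(P, Q) = Σ(P − Q)²/(P + Q). We use the standard facts TV ≤ H and H² ≤ Δ ≤ 2H² ≤ 2KL, together with Δ ≤ 2 and the joint convexity of Δ. Information is measured in nats.

### B.1 Any number of rounds

If νN₂ < d, then (1) forces N₂ = N, and R₂ ≤ 2d/N. Halfspaces shatter the d basis vectors. The classical realizable bound [7, Theorem 14.1] then gives expected error at least cd/N, even with all the data. So assume νN₂ ≥ d. It suffices to prove the bound √(νd/N₂).

**Construction.** Let r = 20λ, p = ⌊(d−1)/(r+1)⌋ and δ² = γp/(νN₂). Reserve r + 1 coordinates for each of p blocks. Block β has independent uniform parameters ξ_β ∈ {0, 1} and S_β ⊂ [r]. Let ϑ denote all these parameters.

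With probability 1 − ν, a data point is the last basis vector with label +1. Otherwise we draw β and u ∈ {0,1}^r uniformly, place (1, u) in block β, and draw y with mean δξ_βχ_{S_β}(u). Here χ_S(u) = (−1)^{u(S)} and u(S) = Σ_{j∈S} u_j. Then L\* ≤ ν.

Some value j of u(S) has probability at least 1/(r+1). The classifiers sign(u(S) − j ± 1/2) differ only at this value. So one of them, or its negative, has correlation at least 1/(r+1) with χ_S. Let A_β be the correlation of the output classifier with χ_{S_β} on block β. The excess risk is at least

$$\frac{\nu\delta}{2p}\sum_\beta\mathbb E\Big[\xi_\beta\Big(\frac1{r+1}-A_\beta\Big)\Big].\tag{8}$$

Let X denote all covariates, and let Π consist of the messages and the master's labels. Let H_β be the Hellinger distance between the laws of (S_β, ϑ_{−β}, X, Π) under ξ_β = 0 and ξ_β = 1. When ξ_β = 0, the output is independent of S_β, so Parseval's identity gives E A_β ≤ 2^{−r/2}. Hence

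$$\mathbb E[A_\beta\mid\xi_\beta=1]\le2^{-r/2}+2H_\beta .\tag{9}$$

**Reduction to one party.** Fix β, X, ϑ_{−β} and S = S_β. For a ∈ {0,1}^{m+1}, let P_a be the law of Π when exactly the parties with a_i = 1 have biased labels in block β. The master is party 0.

The inputs are independent and each transcript is a rectangle. So P_a has the product form P_a(π) = ∏_i p_{i,a_i}(π). For any such family, Jayram's inequality [13], in the form used in [3], states that

$$H^2(P_{\mathbf 0},P_{\mathbf 1})\le C\sum_{i=0}^mH^2(P_{\mathbf 0},P_{e_i}).\tag{10}$$

By data processing, the master's term has expectation at most δ²νn₀/p.

**One machine.** Suppose machine i has the points (u_j, y_j), j ≤ n′, in block β. Except with probability N⁻³, we have n′ ≤ 6νn/p + 3λ, and hence n′δ² ≤ 1. Assume this. All expectations in this step are under ξ_β = 0. Define

$$\Lambda_j(S)=\prod_{l\le j}\big(1+\delta y_l\chi_S(u_l)\big),\qquad \psi_j(S)=\chi_S(u_j)\Lambda_{j-1}(S),\qquad a_j=\mathbb E[y_j\mid\Pi,y_{<j}].$$

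The vector a = (a_j) does not depend on S. The likelihood ratio of P_{e_i} to P_**0** is E[Λ_{n′}(S) | Π]. Telescoping gives

$$\mathbb E[\Lambda_{n'}(S)-1\mid\Pi]=\delta\,\mathbb E\Big[\sum_ja_j\psi_j(S)\,\Big|\,\Pi\Big].$$

We bound H² by the χ² divergence and apply Jensen's inequality:

$$\mathbb E_SH^2(P_{\mathbf 0},P_{e_i})\le\delta^2\,\mathbb E[a^{\mathsf T}Ka],\qquad K_{jl}=\mathbb E_S[\psi_j(S)\psi_l(S)].$$

Now average over the u_j as well. We show that K is nearly diagonal. Note that E Λ_j⁴ ≤ (1 + 7δ²)^{n′} ≤ e⁷.

- For j < l, the entry K_{jl} is the Fourier coefficient of ψ_jΛ_{l−1} at the independent uniform point u_l. So E K_{jl}² ≤ e⁷2^{−r}.
- The entry K_{jj} is the average over S of the variables Λ_{j−1}(S)². These are pairwise independent, because (yχ_S(u), yχ_{S′}(u)) is uniform on {±1}² for S ≠ S′. So K_{jj} has mean at most e and variance at most e⁷2^{−r}.

Since ‖a‖² ≤ n′, we get E[aᵀKa] ≤ e·E‖a‖² + CN²2^{−r/2}. Pinsker's inequality and the chain rule give

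$$\mathbb E\|a\|^2\le2I(\Pi;y_{i\beta}\mid X,\vartheta,\xi_\beta=0)\le4I(\Pi;y_{i\beta}\mid X,\vartheta),$$

where y_{iβ} denotes machine i's labels in block β.

**Summation.** Given (X, ϑ), the vectors y_{iβ} are independent. So the sum of these informations over i and β is at most the information in Π about all of them together. That is at most νmn, the expected number of these labels. It is also at most mB, because the master's labels are independent of them and Π is determined by those labels and the machines' bits. Since min(νmn, mB) ≤ bνN₂, inequality (10) yields

$$\frac1p\sum_\beta H_\beta^2\le \frac{C\delta^2b\,\nu N_2}{p}+\frac C{N^2}= C\gamma b+\frac{C}{N^2}\le\frac1{64(r+1)^2}.$$

By (8) and (9), the excess risk is at least cνδ/r ≳ √(νd/N₂). This proves (a). ∎

### B.2 One round

Given (a), it remains to prove the bound ε(min(ν, d/n), N₁). We hide the decisive negative examples among irrelevant ones, so that no single machine can recognize them.

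**Construction.** Let q = 2^{10λ}, r = 100λ² and p = ⌊d/(r+3)²⌋. A *location* is a triple (u, s, s′) with u ∈ {0, …, q−1}^r and s, s′ ∈ {0, …, rq−1}. Its features are its monomials of degree at most two, placed in one of p blocks. A halfspace can therefore apply any quadratic threshold in each block. A data point takes fewer than 1100λ³ bits.

Each block has independent uniform parameters v, v′ ∈ {0,1}^r and ξ ∈ {±1}. Let ϑ denote all these parameters. Fix μ > 0 and δ ∈ (0, 1] with

$$\mu\le\gamma p/n,\qquad \mu\delta^2=\gamma p/N_1.\tag{11}$$

A data point picks a uniform block, and is positive with probability μ′ = μ/(1+μ). A negative point is *special* with probability μ(1 + δξ). A special point lies at (u, v·u, v′·u) for a uniform u. Every other negative point has a uniform location. There are two versions of the positive points.

*Noisy version.* Positives are located like special points. The constant classifier −1 shows that L\* ≤ μ. In a block with ξ = +1 we compare with this classifier. In a block with ξ = −1 we compare with

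$$\operatorname{sign}\big(\tfrac12-(s-v\cdot u)^2-(s'-v'\cdot u)^2\big).$$

The comparator's error in the block is at most μ′ min(1, 1 + δξ) + 1/q.

*Clean version.* Here δ = 1. A positive lies at (u, v·u, v″·u), where u and v″ ∈ {0,1}^r are fresh and uniform. The classifier

$$\operatorname{sign}\big((s'-v'\cdot u)^2-(rq)^2(s-v\cdot u)^2-\tfrac12\big)$$

has error at most 3/q. Conditioning D on the points it classifies correctly makes L\* = 0, and changes the protocol's expected risk by O(N/q). We analyze the unconditioned distribution.

**Reduction to testing.** In block β, let A₊ and A₋ be the probabilities that the output answers +1 at a positive location and at a special location. In both versions, the excess error in the block is at least

$$\mu'\delta\big(\mathbf 1[\xi=1]\,A_-+\mathbf 1[\xi=-1]\,(1-A_+)\big)-3/q .$$

Moreover, E[A₊ | ξ = −1] = E[A₋ | ξ = −1]. In the noisy version this holds because A₊ = A₋. In the clean version, ξ = −1 means that there are no special points. Then v′ is independent of v and the data, and has the law of v″.

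Let H_β be the Hellinger distance between the laws of (v, v′, ϑ_{−β}, master's data, messages) under ξ = 1 and ξ = −1. The excess risk is at least

$$\frac{\mu\delta}{4}\Big(1-\frac1p\sum_\beta H_\beta\Big)-O(N/q),\tag{12}$$

provided the bracket is nonnegative.

Given the parameters, the messages and the master's data are independent. This is the only place where we use that there is one round. So H_β² is at most the sum of the parties' expected squared Hellinger distances. The master contributes at most Cμδ²n₀/p, even if it is told which of its points are special.

**One machine.** Let W be the machine's message. Condition on ϑ_{−β}, on the list T of the blocks and labels of its points, and on the locations O of its positives in block β. The joint law of these variables with (v, v′) does not depend on ξ.

Call T *good* if block β has at most 4λ positives and n′ ≤ 9λn/p negatives. This fails with probability O(N⁻³). For good T, condition (11) gives 2μr²n′ ≤ 1/2.

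Let Z₁, …, Z_{n′} be the locations of the negatives in block β. The conditional law of W given these locations does not depend on (v, v′, ξ). For A ⊂ [n′], let I_A = I(W; Z_A), computed for independent uniform locations, and put I = I_{[n′]}.

Let P_A be the law of W, given (v, v′), when A is the set of special points. Let π_A^± be the probability of this set under ξ = ±1. Then π_∅^± ≥ 1/2, and so

$$\sum_{A\neq\emptyset}(\pi_A^++\pi_A^-)(P_A+P_\emptyset)\le\sum_A(\pi_A^++\pi_A^-)P_A .$$

The two laws of W differ by Σ_{A≠∅}(π_A^+ − π_A^−)(P_A − P_∅). The Cauchy–Schwarz inequality therefore gives

$$\Delta\Big(\sum_A\pi_A^+P_A,\sum_A\pi_A^-P_A\Big)\le\sum_{A\ne\emptyset}\frac{(\pi_A^+-\pi_A^-)^2}{\pi_A^++\pi_A^-}\,\Delta(P_A,P_\emptyset)\le C\delta^2\sum_{A\ne\emptyset}|A|^2(2\mu)^{|A|}\Delta(P_A,P_\emptyset).\tag{13}$$

The last step uses π_A^± ≤ (2μ)^{|A|}. For δ ≤ 1/2 it also uses |ln(π_A^+/π_A^−)| ≤ Cδ(|A| + μn′). The sets with |A| > 4λ contribute O(N⁻³) to (13).

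**Few special points resemble ordinary ones.** We use the leftover hash lemma [8, Lemmas 2.2 and 2.4]. Suppose v is uniform on {0,1}^r, side information about v takes at most K values, and h is an independent universal hash with K′ values. Then, jointly with h and the side information, h(v) is within total variation ½√(KK′2^{−r}) of uniform.

Let |A| = j ≤ 4λ. The map v ↦ (v·u_l mod q)_{l∈A} is a universal hash with q^j values, since two distinct binary vectors differ by ±1 in some coordinate. Given the u-parts of the positives, O reveals one of at most (rq)^{4λ} values about each of v and v′, and it leaves them independent. Here KK′ ≤ 2^{84λ²}.

Apply the lemma to v and to v′. It shows that, given O, the special locations with s and s′ reduced modulo q are within expected total variation 2^{−8λ²} of uniform. Each reduced tuple comes from r^{2j} tuples of locations. So, after discarding expected mass 2^{−8λ²}, the law of the special locations given O is at most r^{2j} times the uniform law.

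By convexity, Δ(P_A, P_∅) is at most the average, over the special locations z, of Δ(law(W | Z_A = z), P_∅). Under uniform z, this average is at most 2I_A. Hence

$$\mathbb E\,\Delta(P_A,P_\emptyset)\le2r^{2j}\,\mathbb EI_A+2^{1-8\lambda^2}.$$

The uniform locations are independent, so Shearer's inequality gives

$$\sum_{|A|=j}I_A\le\binom{n'-1}{j-1}I\le\frac{(n')^{j-1}}{(j-1)!}\,I .$$

Substitute these bounds into (13) and use 2μr²n′ ≤ 1/2. The machine's contribution to H_β² is at most

$$C\mu\delta^2r^2\,\mathbb E\big[I\cdot\mathbf 1[T\text{ is good}]\big]+CN^{-3}.\tag{14}$$

**Summation.** Let V_β = (O, A, Z₁, …, Z_{n′}) describe the machine's data in block β. For good T, the event A = ∅ has conditional probability at least 1/2, and on this event the negative locations are uniform. So the expectation in (14) is at most 2I(W; V_β | T, ϑ).

The V_β are independent given (T, ϑ), so these informations sum over β to at most B. Adding up the machines and the master,

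$$\frac1p\sum_\beta H_\beta^2\le\frac{C\mu\delta^2(r^2mB+n_0)}p+\frac C{N^2}\le C\gamma r^2b+\frac C{N^2}\le\frac14 .$$

By (12), the excess risk is at least cμδ. The term O(N/q) is negligible because μδ ≥ γ/N.

The clean version has μ = γp/N₁ and gives excess risk ≳ d/N₁. This suffices if ν ≤ d/N₁. Otherwise, use the noisy version with μ = min(ν, γp/n). Then (11) defines a value δ ≤ 1, and

$$\mu\delta=\sqrt{\mu\gamma p/N_1}\gtrsim\sqrt{\min(\nu,d/n)\,d/N_1}.$$

Together with (a), these two bounds prove (b). ∎
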